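# Denoising capacity: How much a generative network can store without spurious minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model can denoise a signal by local search in its latent space, provided that the search does not stop at a spurious minimizer. Existing theory verifies this for particular architectures. We determine the limit over all smooth generative models. Suppose that a generator maps $S^n$ into a unit ball, and that local search recovers each of its outputs to accuracy $\delta$ under every noise of norm at most $\epsilon$. We prove that the largest possible number of distinguishable outputs is
$$\exp\Big((1+o(1))\,(1-2\delta^2)\,\frac{n^2}{4\epsilon^2}\Big)$$
as $n\to\infty$ and $\epsilon/\delta\to0$, with $\delta\le0.7$. The upper bound holds at every depth and width. The exponent is quadratic in the latent dimension, whereas for the SUNLayer model it is nearly linear. The matching construction uses a map from $S^n$ that nearly fills a ball of dimension $n(n-3)/2$ without creating spurious minimizers.

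## 1 Introduction

Generative networks serve as priors in denoising, compressed sensing and other inverse problems [2]. Given a generator $G$ and an observation $y$, one searches locally for a latent vector $x$ such that $G(x)$ explains $y$. This asks two things of $G$. Its range must be rich enough to describe the data, and its optimization landscape must be simple enough for the search to succeed.

Jin, Mixon and Villar [1] asked when local methods can denoise with a generative model. They gave a sufficient condition for their SUNLayer model, in terms of the spherical harmonic expansion of the activation function. A condition of this kind does not say what local search demands of an arbitrary generator, or whether another architecture could do much better.

This paper determines how far the two requirements are compatible. We count the signals that a generator can tell apart, and maximize the count over all smooth generators for which local denoising is stable. The logarithm of the maximum, which we call the *denoising capacity*, is finite without any bound on the size or the Lipschitz constant of the network. We compute it to leading order, including the constant.

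### 1.1 Related works

Landscape guarantees for generative priors are mainly sufficient conditions for specific models. In [1], all critical points of a SUNLayer objective lie near the true latent vector or its antipode, under a deterministic bound on the noise. For ReLU networks with Gaussian weights, Hand and Voroninski [3] describe the landscape, Heckel et al. [4] obtain denoising rates, and Cocola [5] removes the need for expansive layers. Negative results concern worst-case hardness of inversion [6] or the number of measurements [7]. We know of no earlier bound on the size of the range that follows from the absence of spurious minimizers alone.

The work closest to our construction is that of Yarotsky [8]. He shows that gradient flow on two parameters can learn a high-dimensional target with probability close to one, and that some targets always fail when the model is underparameterized. We ask for an approximate guarantee that holds for every target and every local minimizer. Two parameters are then far from enough.

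Levin, Kileel and Boumal [9] characterize the parametrizations that send second-order critical points to stationary points. Theorem 2 gives an approximate version of their property for maps that raise the dimension. Merely continuous maps can raise the dimension arbitrarily and still be open [10], so smoothness is essential. The quadratic growth of the space of symmetric matrices, which drives our count, also drives the Burer–Monteiro guarantees [11].

Several ingredients are classical. Hilbert space embeddings of hyperbolic space go back to Faraut and Harzallah [12], and hyperbolic latent spaces have been used in practice [13]. Our periodic surface is normalized as in the standard realizations of Kotani and Sunada [14], and we perturb it with a corrector from periodic homogenization [15]. The upper bound uses Rankin's counting argument [16].

### 1.2 Main contributions

Theorem 3 gives matching upper and lower bounds on the denoising capacity (Section 4.2). The upper bound applies to every $C^2$ generator, including trained ones. The capacity is attained by a network with one hidden layer and any nonpolynomial $C^2$ activation.

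The lower bound rests on Theorem 2 (Section 4.1). It shows that local search on a sphere of dimension $\sqrt{2N}+O(1)$ can simulate local search on an $N$-dimensional ball, for all smooth losses at once. This latent dimension is optimal up to an additive 3.

Finally, we show that no choice of activation or depth brings the SUNLayer model close to capacity (Section 5).

## 2 Smooth generators: a general model

Let $Y$ be a real Hilbert space. A *generator* is a $C^2$ map $G:S^n\to Y$ with $\|G(x)\|\le1$ for all $x$. The norm bound fixes the units in which noise is measured. After scaling, this class contains every network with $C^2$ activations. It also contains the SUNLayer $x\mapsto\theta(\langle x,\cdot\rangle)\in L^2(S^n)$ with $\theta\in C^2$, and compositions of such layers.

We write $B^N$ for the closed unit ball of $\mathbb R^N$, and $\Pi$ for the nearest-point projection onto it.

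### 2.1 Denoising

Given $y=G(x^\sharp)+\eta$, the denoising problem is
$$\min_{x\in S^n}\ \tfrac12\|G(x)-y\|^2. \tag{1}$$
A point is *2-critical* for a function if the gradient vanishes there and the Hessian is positive semidefinite. This does not depend on coordinates. All local minimizers are 2-critical, and gradient methods avoid the remaining critical points from almost every initialization [17].

We say that $x$ is 2-critical for $(G,y)$ if it is 2-critical for the objective in (1). In a chart, this means
$$\langle G-y,\partial_iG\rangle=0\ \text{ for all } i,\qquad \big(\langle\partial_iG,\partial_jG\rangle+\langle G-y,\partial_i\partial_jG\rangle\big)_{i,j}\succeq0. \tag{2}$$

**Definition 1.** A generator $G$ is an *$(\epsilon,\delta)$-denoiser* if, for every $x^\sharp\in S^n$ and every $\|\eta\|\le\epsilon$, each 2-critical point $\hat x$ for $(G,G(x^\sharp)+\eta)$ satisfies $\|G(\hat x)-G(x^\sharp)\|<\delta$.

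Such a denoiser never confuses two signals that are more than $2\delta$ apart.

**Definition 2.** Let $M(G,\delta)$ be the largest number of points in the range of $G$ with pairwise distances greater than $2\delta$. The *denoising capacity* $\operatorname{Cap}(n,\epsilon,\delta)$ is the supremum of $\log M(G,\delta)$ over all $Y$ and all $(\epsilon,\delta)$-denoisers $G:S^n\to Y$.

We also use a first-order variant. Let $E$ be a $C^2$ map from a closed ball $B\subset\mathbb R^N$ to the unit ball of $Y$. Call $v\in B$ *stationary* for $y$ if
$$\langle E(v)-y,\,DE(v)(v'-v)\rangle\ge0\quad\text{for all }v'\in B.$$
We call $E$ a *first-order $(\epsilon,\delta)$-denoiser* if Definition 1 holds with stationary points in place of 2-critical points.

## 3 Preliminaries: harmonics and geometry

We use the following classical facts.

**Proposition 1.**

1. The spherical harmonics of degree $j$ on $S^n$ form an eigenspace of $-\Delta$ with eigenvalue $\lambda_j=j(j+n-1)$. Let $d_{n,j}$ be its dimension and $F_j$ its reproducing kernel. If $\langle G(x),G(x')\rangle$ is a continuous function of $x\cdot x'$, then up to a linear isometry $G(x)=\sum_jc_jF_j(x,\cdot)$ for some real $c_j$ [18].

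2. In the Klein model of hyperbolic space on the open unit ball, geodesics are straight segments, and the distance $d$ satisfies
$$\cosh d(v,v')=\frac{1-v\cdot v'}{\sqrt{(1-\|v\|^2)(1-\|v'\|^2)}}.$$

3. A closed connected oriented Riemannian surface of genus $g$ carries $2g$ linearly independent harmonic 1-forms with integer periods. Every smooth function of mean zero on it is the Laplacian of a smooth function.

4. Let $W$ be a compact manifold whose boundary is the disjoint union of closed manifolds $W_0$ and $W_1$. Suppose that every component of $W$ meets $W_0$. Then there is a Morse function $\mu:W\to[0,1]$ with $\mu^{-1}(i)=W_i$, with no critical point on the boundary and none of index 0 [19, Theorem 8.1]. By uniqueness of collars, $\mu$ can be made to agree near the boundary with any smooth function that equals $i$ on $W_i$ and whose inward derivative is positive on $W_0$ and negative on $W_1$.

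5. If $\theta\in C^2(\mathbb R)$ is not a polynomial, then linear combinations of the functions $\theta(w\cdot x+b)$ approximate every $C^2$ function, together with its first two derivatives, uniformly on compact sets [20, Theorem 4.1].

## 4 Analysis

Let $P_x$ be the orthogonal projection onto the span of the vectors $\partial_iG(x)$ and $\partial_i\partial_jG(x)$. This span does not depend on the chart, and
$$\operatorname{rank}P_x\le\frac{n(n+3)}2.$$
Conditions (2) depend on $y$ only through $P_xy$. This gives a necessary condition for denoising.

**Lemma 1.** Let $G$ be an $(\epsilon,\delta)$-denoiser, let $c\in Y$ be arbitrary, and let $x$ be 2-critical for $(G,c)$. Then every $p\in G(S^n)$ satisfies
$$\|p-G(x)\|<\delta\qquad\text{or}\qquad\|P_x(p-c)\|\ge\epsilon.$$
If $G$ is an immersion, it suffices to assume Definition 1 for local minimizers with positive definite Hessian.

*Proof.* Suppose that $\|P_x(p-c)\|<\epsilon$. Then $y=p-P_x(p-c)$ is an admissible observation of $p$, and $P_xy=P_xc$. So $x$ is 2-critical for $(G,y)$, and $\|p-G(x)\|<\delta$.

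For the last claim, first replace $c$ by $(1-s)c+sG(x)$ with $s>0$ small. The gradient still vanishes. The Hessian becomes $(1-s)$ times the old one plus $s(\langle\partial_iG,\partial_jG\rangle)_{i,j}$, which is positive definite. ∎

**Lemma 2.** If $G$ is an $(\epsilon,\delta)$-denoiser, then so is every generator sufficiently close to $G$ in $C^2$.

*Proof.* Otherwise there are $G_j\to G$ and triples $(x_j^\sharp,\eta_j,\hat x_j)$ that violate Definition 1. Along a subsequence, the latent points converge and $\eta_j$ converges weakly to some $\eta$ with $\|\eta\|\le\epsilon$. In (2), the noise is paired only with strongly convergent vectors. Hence (2) passes to the limit, and the limiting triple violates Definition 1 for $G$. ∎

### 4.1 Filling a ball

**Definition 3.** A $C^2$ map $\phi:S^n\to B^N$ is a *$\tau$-filling* if, for every $\|y\|\le2$, each 2-critical point $x$ for $(\phi,y)$ satisfies $\|\phi(x)-\Pi y\|<\tau$.

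Global minimizers are 2-critical, so the range of a $\tau$-filling is $\tau$-dense in $B^N$. Although the definition mentions only squared distances, it controls every smooth loss.

**Lemma 3.** Let $\phi$ be a $\tau$-filling, and let $f\in C^2(B^N)$ satisfy $\|\nabla f\|,\|\nabla^2f\|\le L$. If $x$ is 2-critical for $f\circ\phi$, then $v=\phi(x)$ satisfies
$$\|v-\Pi(v-\nabla f(v)/L)\|<\tau.$$

*Proof.* Put $y=v-\nabla f(v)/L$. At $v$, the function $\frac L2\|\cdot-y\|^2$ has the same gradient as $f$, and its Hessian dominates that of $f$. So $x$ is 2-critical for $(\phi,y)$. ∎

**Theorem 2.** Let $n\ge4$.

**(a)** If $N>n(n+3)/2$, there is no $\frac12$-filling $S^n\to B^N$.

**(b)** If $N\le n(n-3)/2$, there is a $C^\infty$ $\tau$-filling $S^n\to B^N$ for every $\tau>0$.

*Proof of Theorem 2(a).* Suppose that $\phi$ is a $\frac12$-filling, and let $x$ minimize $\|\phi\|$. Then $\|\phi(x)\|<\frac12$. Choose a unit vector $y$ with $P_xy=0$. The point $x$ is also 2-critical for $(\phi,y)$, so $\|\phi(x)-y\|<\frac12$. This contradicts $\|y\|=1$. ∎

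Part (b) takes four steps. A quadratic layer on $S^{n-3}$ finds a descent direction in $\mathbb R^N$. We then build a model with $N$ additional variables that needs to move them in only one prescribed direction at a time. Next we replace those variables by a surface. Finally, we close the latent space into a sphere.

**Step 1: the quadratic layer.** Put $k=n-2$. The traceless symmetric $k\times k$ matrices, with the Frobenius norm, form a space of dimension $n(n-3)/2$. Identify $\mathbb R^N$ isometrically with a subspace of it. For $z\in\mathbb R^k$, let $\psi(z)$ be the orthogonal projection of $zz^\top$ onto this subspace. Then
$$\langle w,\psi(z)\rangle=z^\top wz\quad(w\in\mathbb R^N),\qquad\|\psi(z)\|\le\|z\|^2.$$
On $S^{k-1}$, the coordinates of $\psi$ are spherical harmonics of degree two.

**Lemma 4.** Let $c,y\in\mathbb R^N$ and $r>0$, and let $A$ be a symmetric operator on $\mathbb R^N$. Suppose that $z\in S^{k-1}$ is 2-critical for $\frac12\|c+rA\psi(\cdot)-y\|^2$, and put $w=A(c+rA\psi(z)-y)$. Then
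$$\langle w,\psi(z)\rangle\le-\|w\|/k+r\|A\|^2.$$

*Proof.* The first-order condition says that $z$ is an eigenvector of the matrix $w$, with eigenvalue $q=z^\top wz$. Let $e\perp z$ be a unit vector. Along the great circle through $z$ and $e$, the derivative of $\psi$ at $z$ has squared norm at most $\|ze^\top+ez^\top\|^2=2$. The second-order condition therefore gives
$$2r(e^\top we-q)+2r^2\|A\|^2\ge0.$$
Thus $q\le\lambda_{\min}(w)+r\|A\|^2$. Since $w$ is traceless,
$$\|w\|\le\|w-\lambda_{\min}(w)I\|\le\operatorname{tr}(w-\lambda_{\min}(w)I)=-k\lambda_{\min}(w).\qquad∎$$

**Step 2: a model with many variables.** Define a smooth nonincreasing function on $[0,\infty)$ by
$$a(s)=\exp\Big(\frac12-\frac1{2(2-s)}\Big)\ \text{ for }s<2,\qquad a(s)=0\ \text{ for }s\ge2.$$
On $[0,2)$ we have
$$-\frac{2a'}a=\frac1{(2-s)^2},\qquad a+2sa'=a\,\frac{(1-s)(4-s)}{(2-s)^2}.$$
Three facts follow:

- $a(s)\sqrt s\le a(1)=1$ for all $s$.
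- $a\le-2a'$ on $[1,\infty)$.
- The function $\chi(s)=(1-s)(a+2sa')$ is positive on $[0,2)\setminus\{1\}$.

Fix a smooth function $\beta$ that equals $-2a'/a$ on $[0,\frac54]$ and vanishes on $[\frac32,\infty)$. Since $a\beta+2a'$ vanishes on $[0,\frac54]$, there is $\kappa_0\in(0,\frac15]$ with
$$\kappa_0\sqrt s\,|a\beta+2a'|\le\chi/2\quad\text{on }[0,\tfrac32]. \tag{3}$$
Fix a smooth $\kappa:[0,\infty)\to[0,\kappa_0]$ that equals $\kappa_0$ on $[0,\frac32]$ and vanishes on $[2,\infty)$.

For $(v,u,z)\in\mathbb R^N\times\mathbb R\times S^{k-1}$, write $s=\|v\|^2+u^2$. Given $\gamma>0$, define
$$\Phi(v,u,z)=a(s)v+\gamma e^{-s}\big(I-\beta(s)vv^\top\big)\psi(z),\qquad \xi(v,u,z)=\kappa(s)\psi(z)+(1-s)v.$$
Here $vv^\top$ is the operator $w\mapsto\langle v,w\rangle v$ on $\mathbb R^N$. Note that $\|\Phi\|\le1+O(\gamma)$ uniformly.

Put $f_y=\frac12\|\Phi-y\|^2$. Call $(v,u,z)$ *stalled* for $y$ if $(u,z)$ is 2-critical for $f_y(v,\cdot,\cdot)$ and
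$$\langle\nabla_vf_y,\xi\rangle\ge0.$$
This tests the variable $v$ only in the direction $\xi$, and the field $\xi$ does not depend on $y$.

**Lemma 5.** Let $\tau>0$. If $\gamma$ is small enough, then every triple that is stalled for some $\|y\|\le3$ satisfies $\|\Phi(v,u,z)-\Pi y\|<\tau$.

*Proof.* The case analysis is in Appendix A. ∎

**Step 3: replacing $v$ by a surface.**

**Lemma 6.** There are an orientable Riemannian surface $\Sigma$ without boundary, a proper harmonic map $h:\Sigma\to\mathbb R^N$, and a smooth map $C:\Sigma\to\mathbb R^{N\times N}$, such that $Dh$, $C$ and $DC$ are bounded and
$$\Delta C=I-Dh\,Dh^\top.$$
The surface need not be connected.

*Proof.* Take a closed connected oriented surface $\Sigma_0$ of area 1 and genus at least $N/2$. Integrating $N$ independent harmonic 1-forms with integer periods gives a harmonic map to $\mathbb R^N/\mathbb Z^N$. The Gram matrix of these forms is positive definite. So a linear change of the target gives a lattice $\Lambda$ and a harmonic map $h_0:\Sigma_0\to\mathbb R^N/\Lambda$ with
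$$\int_{\Sigma_0}Dh_0Dh_0^\top=I.$$
By Proposition 1(3), the equation $\Delta C=I-Dh_0Dh_0^\top$ has a smooth solution on $\Sigma_0$.

Pull the metric and $C$ back to the covering space
$$\Sigma=\{(b_0,v)\in\Sigma_0\times\mathbb R^N:h_0(b_0)=v\bmod\Lambda\},$$
and set $h(b_0,v)=v$. Properness and the bounds follow from compactness of $\Sigma_0$. ∎

Fix $\tau\le\frac12$. Fix $\gamma$ small enough that Lemma 5 holds, $k\gamma<\tau$, and $\|\Phi\|\le1+\tau$. For $\ell>0$, put
$$s_0(b,u)=\|\ell h(b)\|^2+u^2,\qquad U_\ell=\{(b,u)\in\Sigma\times\mathbb R:s_0<5\}.$$
On $U_\ell\times S^{k-1}$, define
$$V_\ell(b,u,z)=\ell h(b)+\ell^{3/2}C(b)\,\xi(\ell h(b),u,z),\qquad\phi_\ell(b,u,z)=\Phi(V_\ell(b,u,z),u,z).$$
The second term of $V_\ell$ converts descent along $\xi$ into a negative second derivative along the surface.

**Lemma 7.** If $\ell$ is small enough, then for every $\|y\|\le3$, each 2-critical point for $(\phi_\ell,y)$ satisfies $\|\phi_\ell-\Pi y\|<\tau$.

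*Proof.* All error terms below are uniform on $U_\ell\times S^{k-1}$ and in $y$. By Lemma 6,
$$D_bV_\ell=\ell\,Dh+O(\ell^{3/2}),\qquad\Delta_bV_\ell=\ell^{3/2}(I-Dh\,Dh^\top)\xi+O(\ell^{5/2}).$$
At a 2-critical point, let $g=\nabla_vf_y(V_\ell,u,z)$, which is $O(1)$. The gradient in $b$ vanishes, so $Dh^\top g=O(\ell^{1/2})$. The Laplacian in $b$ is nonnegative, so
$$0\le\langle g,\Delta_bV_\ell\rangle+O(\|D_bV_\ell\|^2)=\ell^{3/2}\langle g,\xi\rangle+O(\ell^2).$$
Therefore
$$\langle g,\xi\rangle\ge-O(\ell^{1/2}). \tag{4}$$

Suppose that the lemma fails along a sequence $\ell\to0$. Pass to a subsequence on which $(\ell h(b),u,z,y)$ converges, and call the limit $(v,u,z,y)$. Then $V_\ell\to v$, and the first two derivatives of $V_\ell$ in $(u,z)$ tend to zero. Hence $(u,z)$ is 2-critical for $f_y(v,\cdot,\cdot)$, and (4) shows that the limit is stalled. It also satisfies $\|\Phi-\Pi y\|\ge\tau$, which contradicts Lemma 5. ∎

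**Step 4: closing the latent space.**

*Proof of Theorem 2(b).* Fix $z_0\in S^{k-1}$, and let $\bar s=\|V_\ell(b,u,z_0)\|^2+u^2$ on $U_\ell$. Choose $\ell$ so small that Lemma 7 holds, $|\bar s-s_0|<\frac12$ everywhere, and $s_0<1$ somewhere.

Where $s_0>\frac52$, the map $V_\ell$ does not depend on $z$, and $\bar s>2$. Thus
$$\phi_\ell=\gamma e^{-\bar s}\psi(z)\qquad\text{where }s_0>\tfrac52. \tag{5}$$
Choose a regular value $s_1\in(3,4)$ of $\bar s$. Since $h$ is proper, $X=\{\bar s\le s_1\}$ is a nonempty compact 3-manifold with boundary. Formula (5) holds near $\partial X$.

The set $U_\ell$ lies in the product of a compact orientable surface with boundary and an interval. Such a product embeds in $\mathbb R^3$. We may therefore regard $U_\ell$ as an open subset of the interior of $B^3$.

Let $W=B^3\setminus\operatorname{int}X$. Every component of $W$ meets $\partial X$, because $B^3$ is connected. Apply Proposition 1(4) with $W_0=\partial X$ and $W_1=S^2$, and put $\rho=\gamma e^{-s_1}(1-\mu)$. Prescribing $\mu$ near the boundary, we obtain a smooth function $\rho:W\to[0,\gamma]$ with these properties:

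- It is positive off $S^2$.
- It equals $\gamma e^{-\bar s}$ near $\partial X$, and $\rho(\omega)=1-\|\omega\|^2$ near $S^2$.
- At each critical point, its Hessian has a positive eigenvalue.

Write $S^n=\{(\omega,\zeta)\in\mathbb R^3\times\mathbb R^k:\|\omega\|^2+\|\zeta\|^2=1\}$. Where $\zeta\ne0$, use the coordinates $(\omega,z)$ with $z=\zeta/\|\zeta\|$. Define
$$\phi(\omega,\zeta)=\begin{cases}\phi_\ell(\omega,z),&\omega\in X,\\ \rho(\omega)\psi(z),&\omega\in W,\ \zeta\neq0,\\ 0,&\zeta=0.\end{cases}$$
By (5), $\phi$ agrees with $\phi_\ell$ on a neighborhood of $X\times S^{k-1}$. Near $\zeta=0$ it equals $\psi(\zeta)$. So $\phi$ is smooth, and $\|\phi\|\le1+\tau$.

Consider a 2-critical point for $(\phi,y)$ with $\|y\|\le3$, and put $\nu=\phi-y$ there. We claim that $\|\phi-\Pi y\|<\tau$. If $\omega\in X$, this is Lemma 7. Otherwise $\|\phi\|\le\gamma<1$, so $\|\phi-\Pi y\|\le\|\nu\|$, and it suffices to show $\|\nu\|\le k\gamma$.

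If $\zeta=0$, the Hessian in $\zeta$ is the traceless matrix $2\nu$. It is positive semidefinite, so $\nu=0$.

If $\zeta\ne0$ and $\|\nu\|>k\gamma$, Lemma 4 gives $q=\langle\nu,\psi(z)\rangle<0$. The gradient in $\omega$ is $q\nabla\rho$, so $\nabla\rho=0$. The Hessian in $\omega$ is then $q\nabla^2\rho$, which has a negative eigenvalue. This contradiction proves the claim.

Finally, $\phi/(1+\tau)$ takes values in $B^N$ and is within $\tau$ of $\phi$. Its 2-critical points for $y$ are those of $\phi$ for $(1+\tau)y$. For $\|y\|\le2$ we have $\|(1+\tau)y\|\le3$ and $\|\Pi((1+\tau)y)-\Pi y\|\le2\tau$. So $\phi/(1+\tau)$ is a $4\tau$-filling, and $\tau$ was arbitrary. ∎

### 4.2 Denoising

We can now state our main result.

**Theorem 3.** Let $n\ge4$ and $0<\epsilon<\delta<1/\sqrt2$. Let $t\in(0,1)$ be the solution of $1-t=e^{-t\delta^2/\epsilon^2}$.

**(a)** The capacity satisfies
$$\operatorname{Cap}(n,\epsilon,\delta)\le(1-2\delta^2)\frac{n^2+3n}{4\epsilon^2}+4\log\frac{3n}\epsilon.$$
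If $G$ is an immersed generator and $\log M(G,\delta)$ exceeds this bound, then some admissible observation has a nondegenerate local minimizer with error at least $\delta$.

**(b)** The capacity satisfies
$$\operatorname{Cap}(n,\epsilon,\delta)\ge\frac{n^2-3n-2}4\Big(\frac{t\,(1-2\delta^2)}{\epsilon^2}-\log2\Big).$$

**(c)** For every nonpolynomial $\theta\in C^2(\mathbb R)$, the capacity is attained by an embedding of the form $x\mapsto A_2\,\theta(A_1x+b)$. It is also attained by a SUNLayer with polynomial activation followed by a linear map.

We have $t>0.98$ when $\delta\ge2\epsilon$, and $t\to1$ as $\epsilon/\delta\to0$. Hence the capacity is within absolute constant factors of $n^2/\epsilon^2$ whenever $2\epsilon\le\delta\le\frac12$. Moreover,
$$\operatorname{Cap}(n,\epsilon,\delta)=(1+o(1))(1-2\delta^2)\frac{n^2}{4\epsilon^2}\qquad(n\to\infty,\ \epsilon/\delta\to0,\ \delta\le0.7). \tag{6}$$

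For the upper bound, we apply Lemma 1 at the mode of a kernel density estimate built from the signals.

**Lemma 8.** Let $\delta<1/\sqrt2$, and let $p_1,\dots,p_M$ be points in the unit ball of $Y$ with pairwise distances greater than $2\delta$. Suppose that for each $c\in Y$ there is an orthogonal projection $P$ of rank at most $m$ such that $\|P(p_i-c)\|\ge\epsilon$ for all but at most one $i$. Then
$$M\le6(R+2)^2e^{(1-2\delta^2)R},\qquad\text{where }R=\frac m{2\epsilon^2}.$$

*Proof.* Put $\lambda=R+1$, $J=\lceil\lambda\rceil$ and $r_0=2\delta^2(1-1/J)<1$. Let $K(r)=e^{-\lambda r}$ for $r\ge r_0$, and extend $K$ to $r<r_0$ by its tangent line at $r_0$. Then $K$ is convex, decreasing and $C^1$. On $[0,\infty)$,
$$K\le(1+\lambda)e^{-\lambda r_0},\qquad K'\ge-\lambda e^{-\lambda r_0}.$$

Define $Q(c)=\sum_iK(\|p_i-c\|^2)$. Projecting $c$ onto the convex hull of the $p_i$ does not decrease $Q$, so $Q$ has a global maximizer $c$. Let $P$ be the projection supplied for this $c$, and put $r_i=\|p_i-c\|^2$.

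Call an index *exceptional* if $r_i\le r_0$ or $\|P(p_i-c)\|<\epsilon$. If $j$ of the points have $r_i\le r_0$, summing their pairwise squared distances gives $4\delta^2j(j-1)\le2j^2r_0$. Hence $j\le J$, and there are at most $J+1$ exceptional indices.

In each exceptional term of $Q$, replace $K$ by its tangent line at $r_i$. The resulting function is smooth near $c$, lies below $Q$, and equals $Q$ at $c$. Its Laplacian along the range of $P$ is therefore nonpositive at $c$.

Each exceptional term contributes at least $-2m\lambda e^{-\lambda r_0}$ to this Laplacian. Every other term contributes at least
$$2\lambda(2\lambda\epsilon^2-m)K(r_i)=4\lambda\epsilon^2K(r_i).$$
So the nonexceptional terms of $Q(c)$ sum to at most $(J+1)Re^{-\lambda r_0}$. Adding the exceptional terms gives
$$Me^{-\lambda}\le Q(0)\le Q(c)\le(J+1)(R+1+\lambda)e^{-\lambda r_0}\le2(R+2)^2e^{-\lambda r_0}.$$
The lemma follows because $\lambda(1-r_0)\le(1-2\delta^2)R+1$. ∎

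*Proof of Theorem 3(a).* Take points $p_i$ in the range of $G$ with pairwise distances greater than $2\delta$. Given $c$, let $x$ be a global minimizer of $\|G-c\|$. At most one $p_i$ lies within $\delta$ of $G(x)$. By Lemma 1, the hypothesis of Lemma 8 holds with $P=P_x$ and $m=n(n+3)/2$. Since $R+2\le3n^2/\epsilon^2$, we have $6(R+2)^2\le(3n/\epsilon)^4$, which gives the bound. The claim about immersions follows from the last sentence of Lemma 1. ∎

For the lower bound, we use the layer
$$E_0(v)=\big(v^{\otimes j}/\sqrt j\big)_{j\ge1}\in\bigoplus_{j\ge1}(\mathbb R^N)^{\otimes j},\qquad\|v\|<1.$$
It is smooth, and its kernel is $\langle E_0(v),E_0(v')\rangle=-\log(1-v\cdot v')$. By Proposition 1(2),
$$\|E_0(v)-E_0(v')\|^2=2\log\cosh d(v,v'). \tag{7}$$
In particular, $E_0$ sends curves of unit hyperbolic speed to curves of unit speed.

**Lemma 9.** Let $N\ge2$ and $0<t'<t$. Put $\sigma=\epsilon/\sqrt{t'}$, and define $r\in(0,1)$ by $1-r^2=e^{-1/\sigma^2}$. Then $E=\sigma E_0$ is a first-order $(\epsilon,\delta)$-denoiser on $rB^N$, and
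$$\log M(E,\delta)\ge\frac{N-1}2\Big(\frac{t'(1-2\delta^2)}{\epsilon^2}-\log2\Big).$$

*Proof.* The choice of $r$ gives $\|E\|\le1$. Let $v\ne v^\sharp$ be stationary for $y=E(v^\sharp)+\eta$, and put $d=d(v,v^\sharp)$. Move from $v$ along the segment to $v^\sharp$ at unit hyperbolic speed. By (7), the initial derivative of $\frac12\|E-y\|^2$ is at most $-\sigma^2\tanh d+\sigma\epsilon$. Stationarity forces $\tanh^2d\le t'$. Hence
$$\|E(v)-E(v^\sharp)\|^2=\sigma^2\log\frac1{1-\tanh^2d}\le\frac{\epsilon^2}{t'}\log\frac1{1-t'}<\frac{\epsilon^2}t\log\frac1{1-t}=\delta^2.$$

For the count, put $\alpha=e^{-(1-2\delta^2)/\sigma^2}<1$. If unit vectors $e,e'$ satisfy $e\cdot e'<1-\alpha$, then
$$\|E(re)-E(re')\|^2=2+2\sigma^2\log(1-r^2\,e\cdot e')>2+2\sigma^2\log\alpha=4\delta^2.$$
Take a maximal family of unit vectors with pairwise inner products below $1-\alpha$. The caps $\{e':e\cdot e'\ge1-\alpha\}$ around its members cover $S^{N-1}$. Each cap lies in a ball of radius $\sqrt{2\alpha}$. By monotonicity of surface area for convex bodies, its normalized measure is at most $(2\alpha)^{(N-1)/2}$. So the family has at least $(2\alpha)^{-(N-1)/2}$ members. ∎

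*Proof of Theorem 3(b).* Let $N=n(n-3)/2$. Take $E$ from Lemma 9, with its domain rescaled to $B^N$. Let $\phi^\tau$ be a $\tau$-filling from Theorem 2, and put $G_\tau=E\circ\phi^\tau$. The range of $\phi^\tau$ is $\tau$-dense, so $M(G_\tau,\delta)\ge M(E,\delta)$ for small $\tau$.

We claim that $G_\tau$ is an $(\epsilon,\delta)$-denoiser for small $\tau$. Let $L$ bound the gradients and Hessians of the functions $f^y=\frac12\|E-y\|^2$ over $\|y\|\le2$. Suppose the claim fails along a sequence $\tau_j\to0$. By Lemma 3, there are $v_j,v_j^\sharp\in B^N$ and $y_j=E(v_j^\sharp)+\eta_j$ with $\|\eta_j\|\le\epsilon$ such that
$$\|v_j-\Pi(v_j-\nabla f^{y_j}(v_j)/L)\|<\tau_j,\qquad\|E(v_j)-E(v_j^\sharp)\|\ge\delta.$$

Pass to a subsequence with $v_j\to v$, $v_j^\sharp\to v^\sharp$ and $\eta_j\to\eta$ weakly. The gradients converge, so $v=\Pi(v-\nabla f^y(v)/L)$ for $y=E(v^\sharp)+\eta$. This says that $v$ is stationary for $y$. Since $\|E(v)-E(v^\sharp)\|\ge\delta$, it contradicts Lemma 9. The claim follows, and letting $t'\to t$ gives the bound. ∎

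*Proof of Theorem 3(c).* By (a), the integers $M(G,\delta)$ are bounded, so some denoiser $G$ attains the capacity. By Lemma 2 and the strict inequality in Definition 2, every generator close enough to $G$ in $C^2$ also attains it. Enlarging $Y$ changes nothing, because (2) ignores the new components of the noise.

Shrink $G$ slightly, so that $\|G\|<1$. The values of $G$ and of its first two derivatives form compact sets, so a finite-rank projection changes $G$ arbitrarily little in $C^2$. Appending a small multiple of $x$ makes it an embedding. Proposition 1(5) now gives the first form.

For the second form, approximate $G$ in $C^2$ by a polynomial map, say of degree $D$. By the reproducing property, such a map is a linear image of $\sum_{j\le D}F_j(x,\cdot)$, which is a SUNLayer with polynomial activation. ∎

## 5 Comparison with the SUNLayer model

For a SUNLayer, or any composition of SUNLayers, the inner product $\langle G(x),G(x')\rangle$ depends only on $x\cdot x'$. This symmetry alone keeps the model far from capacity.

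**Proposition 4.** Let $n\ge3$, and let $G$ be an $(\epsilon,\delta)$-denoiser such that $\langle G(x),G(x')\rangle$ depends only on $x\cdot x'$. Then
$$\log M(G,\delta)\le(n+1)\log\Big(1+\frac{2\sqrt{n+3}}{\epsilon\delta}\Big).$$

The proof is in Appendix B. Table 1 compares the three classes of models. Its second row follows from Lemmas 8 and 9. Indeed, for a first-order denoiser the proof of Lemma 1 works with the projection onto the range of $DE$, so Lemma 8 applies with $m=n$.

| Denoisers with $n$ latent dimensions | Largest value of $\log M$ |
|---|---|
| SUNLayer, any $C^2$ activation and any depth | $O\big(n\log\frac n{\epsilon\delta}\big)$ |
| First-order denoisers on $B^n$ | $(1+o(1))(1-2\delta^2)\,n/(2\epsilon^2)$ |
| All denoisers on $S^n$ | $(1+o(1))(1-2\delta^2)\,n^2/(4\epsilon^2)$ |

**Table 1.** Capacities in the regime of (6).

Hyperbolic geometry accounts for the gain from $\log(1/\epsilon)$ to $1/\epsilon^2$. Allowing strict saddle points accounts for the further factor $n/2$.

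## 6 Discussion and open problems

Our results concern where local search can stop, and they give no bound on its running time. By a volume count, a generator near capacity has a Lipschitz constant exponential in $n/\epsilon^2$ for the round metric. It would be interesting to know whether a preconditioned method can approach capacity in polynomially many steps.

Piecewise linear activations behave differently. If $\phi$ is the restriction to $S^n$ of a ReLU network and $N>n+1$, then it cannot satisfy Definition 3 with $\tau=\frac12$, even for local minimizers alone. To see this, take a point inside an affine piece with $\|\phi(x)\|<\frac12$, and displace $\phi(x)$ by a vector of length $\frac12$ orthogonal to the image of that piece. The point $x$ is a local minimizer for the displaced target. We do not know the capacity of such networks, since our upper bound also uses smoothness.

Two gaps remain in the smooth case. The exact largest $N$ in Theorem 2 lies between $n(n-3)/2$ and $n(n+3)/2$. When $\delta/\epsilon$ stays bounded, our leading constants differ by the factor $t$. Finally, Definition 1 treats worst-case noise, as in [1]. The capacity under Gaussian noise, with a small probability of failure allowed, is open.

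## Appendix A Proof of Lemma 5

At a stalled triple, put
$$\nu=\Phi-y,\qquad p=\langle\nu,v\rangle,\qquad w=\nu-\beta p\,v,\qquad q=\langle w,\psi(z)\rangle,\qquad g=\nabla_vf_y.$$
Let $T=\langle\nu,\partial_s\Phi\rangle$, where $\partial_s$ differentiates the formula for $\Phi$ in $s$ with $v$ and $z$ held fixed. Then $\partial_uf_y=2uT$, and at $u=0$ we have $\partial_u^2f_y=2T$. Therefore
$$T\ge0,\qquad uT=0. \tag{8}$$

**The region $s\ge\frac32$.** Here $\beta=\beta'=0$, so
$$w=\nu,\qquad T=a'p-\gamma e^{-s}q,\qquad g=a\nu+2Tv.$$
We claim that $\|\nu\|\le k\gamma$. Suppose not. Then Lemma 4 gives $q<0$, and so $T>a'p$.

If $T=0$, then $a'p<0$. This forces $a'<0$, hence $a>0$ and $p>0$. It follows that
$$\langle g,\xi\rangle=a\big(\kappa q-(s-1)p\big)<0.$$

If $T>0$, then $u=0$ and $\|v\|^2=s$ by (8). We also have $ap\ge-2T$. This is clear when $p\ge0$, and when $p<0$ the inequality $a\le-2a'$ gives $ap\ge-2a'p>-2T$. Hence
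$$\langle g,\xi\rangle=\kappa aq+2\kappa T\langle v,\psi(z)\rangle-(s-1)(ap+2Ts)\le2T\big(\kappa\sqrt s-(s-1)^2\big)<0,$$
because $\kappa\le\frac15$ and $s\ge\frac32$.

Both cases contradict stalling, which proves the claim. Since $\|\Phi\|\le1+\gamma$ in this region,
$$\|\Phi-\Pi y\|\le\|\Phi-\Pi\Phi\|+\|\nu\|\le(k+1)\gamma.$$
This is less than $\tau$ for small $\gamma$.

**The region $s\le\frac32$.** Suppose that the lemma fails here along a sequence $\gamma\to0$. Pass to a limit of $(v,u,z,y)$, and keep the same notation for the limiting quantities. In the limit,
$$\Phi=av,\qquad\|av-\Pi y\|\ge\tau,\qquad T=a'p.$$
Since $a'<0$ in this region, (8) gives $p\le0$ and $up=0$. In particular, $p\|v\|^2=ps$. Lemma 4 gives $q\le-\|w\|/k$. The limiting gradient is
$$g=a\nu+2a'p\,v=aw+(a\beta+2a')p\,v,$$
and so $\langle g,v\rangle=(a+2sa')p$. Using (3), we obtain
$$0\le\langle g,\xi\rangle=\kappa_0aq+\kappa_0(a\beta+2a')p\,\langle v,\psi(z)\rangle+\chi p\le-\frac{\kappa_0a}k\|w\|+\frac{\chi p}2.$$
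Both terms on the right are nonpositive. Hence $w=0$ and $\chi p=0$.

If $p=0$, then $\nu=w=0$, so $y=av\in B^N$. If $p<0$, then $s=1$ and $u=0$. In that case $\|v\|=1$ and $a=\beta=1$, so $\nu=pv$ and $y=(1-p)v$. In both cases $\Pi y=av$, which is a contradiction. ∎

## Appendix B Derivation of the SUNLayer bound in Table 1

We prove Proposition 4. By Proposition 1(1), we may write $G=\sum_jG_j$ with $G_j(x)=c_jF_j(x,\cdot)$. Put $w_j=\|G_j(x)\|^2$, so that $\sum_jw_j\le1$. The derivative of $G$ in every unit direction has the same norm $L$, where
$$nL^2=\sum_jw_j\lambda_j.$$

For $n\ge3$ we have $d_{n,j}\ge\lambda_j$. Indeed, $d_{3,j}=(j+1)^2$, and $d_{n,j}=\sum_{i\le j}d_{n-1,i}\ge d_{n-1,j}+j$. Let $x'$ be uniform on $S^n$, and let $e=\sum_{j\ge1}e_j$ have harmonic components $e_j$. The reproducing property gives
$$\mathbb E\langle G(x'),e\rangle^2=\sum_{j\ge1}\frac{w_j}{d_{n,j}}\|e_j\|^2\le\sum_{j\ge1}\frac{\|e_j\|^2}{\lambda_j}. \tag{9}$$

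The range of $P_x$ is the sum of three subspaces, spanned by the first derivatives of $G$, by its traceless Hessian, and by $\Delta G$. The stabilizer $O(n)$ of $x$ acts on the nonzero ones by inequivalent irreducible representations, so they are orthogonal.

By integration by parts and Bochner's formula, these three derivatives of $G_j$ have squared norms
$$w_j\lambda_j,\qquad\tfrac{n-1}n\,w_j\lambda_j(\lambda_j-n),\qquad w_j\lambda_j^2.$$
By Schur's lemma, a unit vector $e$ in one of the three subspaces therefore has $\|e_j\|^2$ proportional to $w_j\lambda_j\pi_j$, where $\pi_j$ is $1$, $\lambda_j-n$ or $\lambda_j$. In each case $\pi_j$ is nonnegative and nondecreasing for $j\ge1$. By (9) and Chebyshev's sum inequality, with all sums over $j\ge1$,
$$\mathbb E\langle G(x'),e\rangle^2\le\frac{\sum w_j\pi_j}{\sum w_j\lambda_j\pi_j}\le\frac{\sum w_j}{\sum w_j\lambda_j}\le\frac1{nL^2}.$$
Summing over an orthonormal basis gives $\mathbb E\|P_xG(x')\|^2\le(n+3)/(2L^2)$.

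Suppose that $L>\sqrt{n+3}/\epsilon$. By Markov's inequality, $\|P_xG(x')\|<\epsilon$ for more than half of all $x'$. Since $\|G\|$ is constant, every $x$ is 2-critical for $(G,0)$. Lemma 1 then shows that, for every $x$, more than half of all $x'$ satisfy $\|G(x')-G(x)\|<\delta$. Any two such sets intersect, so $M(G,\delta)=1$.

Otherwise $L\le\sqrt{n+3}/\epsilon$. Points whose images are more than $2\delta$ apart are then more than $\delta/L$ apart in $\mathbb R^{n+1}$. A volume count gives $M(G,\delta)\le(1+2L/\delta)^{n+1}$. ∎
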